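# Arbitrarily Small Ambiguity Can Destroy the Turnpike: An Exact Entropy Bound for Robust Optimal Growth

Claude

*Autonomous unpublished manuscript*

**Abstract** We study maxmin optimal paths in convex growth models with a compact set of capital stocks, strongly concave utility and finitely many shock values. The planner has discount factor $\beta$ and knows only that the law of each shock belongs to a compact convex set $B$ of positive probability vectors. Suppose that the shocks are in fact i.i.d. with a positive law $q$. We prove that, from almost every initial stock, the Lyapunov exponent of the optimal path is at most $\frac12[\ln(1/\beta)+\max_{b\in B}D(q\|b)]$, where $D$ is the relative entropy. This bound is sharp for all $\beta$, $q$ and $B$. Whenever $B\ne\{q\}$, there is a fixed economy with one capital good whose optimal paths are chaotic and permanently history dependent for all $\beta$ close to one. Whenever $B$ is not a singleton, there is a fixed economy with two capital goods, a finite exogenous environment and real-analytic utility in which the turnpike theorem fails under every sequence of independent shocks with laws in $B$. We also determine the supremum of the exponents that can be secured under all such sequences.

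**Keywords** Robust control · Optimal growth theory · Turnpike theorem · Lyapunov exponent · Relative entropy

## 1 Introduction

This paper concerns the long-run behaviour of an economy whose planner distrusts his model of the shocks. Jaśkiewicz and Nowak [14] formulated this situation as a discounted game against nature. They proved that a stationary maxmin strategy exists, and applied the result to growth models with independent disturbances of unknown, time-varying distribution and to the model of Hansen and Sargent [12]. We ask what paths such a strategy generates.

When the distribution is known, the central answer of growth theory is the *turnpike theorem*. In a given economy with convex technology and strongly concave utility, the optimal paths of a sufficiently patient planner forget their initial stocks, exactly or approximately. See Scheinkman [23] and McKenzie [17] for deterministic models, Brock and Majumdar [6] and Chang [8] for stochastic ones, and [24] for a recent survey.

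Complicated optimal dynamics do occur [5, 18, 19], but they are paid for with impatience. Montrucchio [20] and Montrucchio and Sorger [21] bound their entropy by a multiple of $\ln(1/\beta)$. Accordingly, in the examples of chaos under mild discounting [22], the economy changes with $\beta$. Less is known under model uncertainty. Hansen et al. [13] study a linear-quadratic economy, and Bäuerle and Jaśkiewicz [2] obtain a stationary distribution in a one-sector risk-sensitive model. The turnpike theorems for Markov games in [16] concern strategies and distributions rather than the convergence of paths. We are not aware of an earlier result on the stability of paths in the general convex maxmin model.

We work with finitely many shock values, laws of full support and a compact set of capital stocks. Let $R(q)$ be the largest relative entropy of the true law $q$ with respect to a law in $B$. Our results show that, as regards stability, a maxmin planner resembles one with the discount factor $\beta e^{-R(q)}$.

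In Sect. 3, we prove three upper bounds, valid for an arbitrary shock process. In the i.i.d. case they read as follows. The Lyapunov exponent is almost everywhere at most $\frac12[\ln(1/\beta)+R(q)]$. If the value function is Lipschitz, the average distance between two optimal paths is bounded by a multiple of the same number. If its curvature is bounded and this number is small, optimal paths converge to each other exponentially fast.

In Sect. 4, we show that the first bound is sharp, already with one capital good. If $B\neq\{q\}$, a single economy has the same chaotic optimal policy for all $\beta$ near one. This economy also has a poverty trap, although it is convex. In Sect. 5, we show that under multiplier preferences every positive exponent occurs, whatever the value of the robustness parameter.

The examples of Sect. 4 are built for one true law. In Sect. 6, we return to the setting of [14, Sect. 4], in which the laws of independent shocks vary arbitrarily in $B$. If $B$ is not a singleton, we construct one economy in which no two distinct optimal paths converge to each other, whichever sequence of laws is the true one and however patient the planner is. The supremum of the exponents that can be secured in this way is $\frac12\min_{q\in B}R(q)$. This economy has a large finite exogenous environment, and capital can be increased only periodically.

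The order of the quantifiers matters. Our examples are reduced-form economies that depend on $B$, which may be as small as we please. They do not depend on $\beta$.

## 2 Preliminaries

Let $S$ be a finite set with at least two elements. By $P(S)$ we denote the set of probability vectors on $S$, and by $P_+(S)$ the subset of those with positive entries. We fix a non-empty compact convex set $B\subset P_+(S)$. For $q\in P(S)$, put

$$D(q\|b)=\sum_{s}q_s\ln\frac{q_s}{b_s},\qquad R(q)=\max_{b\in B}D(q\|b).$$

The function $R$ is continuous, and $R(q)=0$ if and only if $B=\{q\}$.

The *lower expectation* of $v\in\mathbb R^S$ is $\underline E\,v=\min_{b\in B}\langle b,v\rangle$. For a function on $S^n$, we define $\underline E_n$ by applying $\underline E$ to the coordinates one at a time, starting from the last. These operators are monotone and positively homogeneous, and they commute with the addition of constants.

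Let $\{\xi_t\}_{t\ge0}$ be any $S$-valued process, and let $q_t$ be the conditional law of $\xi_t$ given $\xi_0,\dots,\xi_{t-1}$. Put

$$\overline R=\limsup_{n\to\infty}\frac1n\sum_{t<n}R(q_t).$$

The next lemma is a version of Kelly's bound on the growth of a gambler's fortune [15].

**Lemma 1** *Let $Y_t\ge0$ and $\rho_t>0$ be functions of $(\xi_0,\dots,\xi_{t-1})$ such that $\underline E\,Y_{t+1}(\xi_0,\dots,\xi_{t-1},\cdot)\le\rho_tY_t$ for all $t$. Then*

$$\limsup_{n\to\infty}\frac1n\Big(\ln Y_n-\sum_{t<n}\ln\rho_t\Big)\le\overline R\quad\text{a.s.}$$

*Proof* Let $b_t\in B$ attain the lower expectation in the hypothesis. The process

$$Y_n\prod_{t<n}\frac{b_t(\xi_t)}{\rho_t\,q_t(\xi_t)}$$

is a non-negative supermartingale, so almost all its paths are bounded. The variables $\ln[q_t(\xi_t)/b_t(\xi_t)]-D(q_t\|b_t)$ are martingale differences with uniformly bounded variances. Hence their averages tend to zero a.s. It remains to use $D(q_t\|b_t)\le R(q_t)$. □

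We write $|\cdot|$ for the Euclidean norm. "Almost every", applied to capital stocks, refers to Lebesgue measure. We need two classical facts. By Alexandrov's theorem [10, Sect. 6.4], a finite concave function on an open convex set has a second-order Taylor expansion at almost every point. By Stepanov's theorem [11, 3.1.9], a mapping $F$ from an open subset of $\mathbb R^d$ to $\mathbb R^d$ is differentiable at almost every point $x$ at which $\limsup_{x'\to x}|F(x')-F(x)|/|x'-x|<\infty$.

## 3 Discounted Maxmin Growth Problems

An *economy* consists of the following objects.

(A1) $X\subset\mathbb R^d$ is a compact convex set of *capital stocks* with non-empty interior.

(A2) $Z$ is a finite set of *environments*. The initial environment $z_0$ is given, and $z_{t+1}=\tau(z_t,\xi_t)$ for some $\tau:Z\times S\to Z$.

(A3) For each $z\in Z$, the *technology* $\Omega_z\subset X\times X$ is compact and convex, and its section $\Omega_z(x)$ is non-empty for every $x\in X$.

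(A4) The *utility* $u_z:\Omega_z\to\mathbb R$ is continuous, and $u_z(x,y)+\frac\mu2(|x|^2+|y|^2)$ is concave for some $\mu>0$.

In period $t$, the planner observes $(x_t,z_t)$, chooses $x_{t+1}\in\Omega_{z_t}(x_t)$ and receives $u_{z_t}(x_t,x_{t+1})$. He discounts by $\beta\in(0,1)$, and he acts as if nature then chose the law of $\xi_t$ from $B$ to his disadvantage. This is the model of [14, Sect. 4] with state $(x,z)$ and system function $((x,z),y,s)\mapsto(y,\tau(z,s))$. By [14, Theorem 1], the maxmin value satisfies

$$V_z(x)=\max_{y\in\Omega_z(x)}\big[u_z(x,y)+\beta\,\underline E\,V_{\tau(z,\cdot)}(y)\big],\tag{1}$$

and a selector of maximizers is an optimal strategy.

The right-hand side of (1) defines a contraction that preserves bounded upper semi-continuous concave functions. Hence $V$ is the unique bounded solution, and each $V_z$ is concave. By (A4), the maximizer $f_z(x)$ is unique. We call $f$ the *robust policy*.

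We now let the true shock process drive the system $x_{t+1}=f_{z_t}(x_t)$. Write $x_n=F_n(x)$ for the path from $x_0=x$, and $x'_n=F_n(x')$. If every $F_n$ is differentiable at $x$, the *upper Lyapunov exponent* at $x$ is

$$\overline\lambda(x)=\limsup_{n\to\infty}\frac1n\ln\|\nabla F_n(x)\|.$$

The *upper average distance* between two paths is

$$\overline\Delta(x,x')=\limsup_{n\to\infty}\frac1n\sum_{t<n}|x_t-x'_t|.$$

We define $\underline\lambda$ and $\underline\Delta$ in the same way with $\liminf$.

An economy has the *turnpike property* under a given shock process if there are numbers $\epsilon(\beta)$, tending to $0$ as $\beta\to1$, such that $\overline\Delta(x,x')\le\epsilon(\beta)$ a.s. for all $x,x'$. This is a weak form of the property, which makes its failure a stronger statement.

An economy is *regular* if the functions $V_z$ have a Lipschitz constant independent of $\beta$ and $B$. By (1), this is so when $\Omega_z=X\times X$ and the utilities are Lipschitz. We call the utilities *monotone* if they increase in $x$ and decrease in $y$.

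The following inequality is a price-free form of the value loss method [17]. Put

$$G_z(x,x')=V_z\Big(\frac{x+x'}2\Big)-\frac{V_z(x)+V_z(x')}2\ \ge0.$$

**Lemma 2** *For all $z\in Z$ and $x,x'\in X$,*

$$G_z(x,x')\ge\frac\mu8|x-x'|^2+\beta\,\underline E\,G_{\tau(z,\cdot)}\big(f_z(x),f_z(x')\big).\tag{2}$$

*Proof* Let $y=f_z(x)$ and $y'=f_z(x')$. Let $\bar x$ and $\bar y$ be the midpoints of $x,x'$ and of $y,y'$, and let $b\in B$ attain $\underline E\,V_{\tau(z,\cdot)}(\bar y)$. Since $(\bar x,\bar y)\in\Omega_z$, equation (1) gives

$$V_z(\bar x)\ge u_z(\bar x,\bar y)+\beta\sum_sb_sV_{\tau(z,s)}(\bar y),\qquad V_z(x)\le u_z(x,y)+\beta\sum_sb_sV_{\tau(z,s)}(y).$$

The second inequality also holds for $(x',y')$. Subtract the average of these two from the first inequality and use (A4). □

**Theorem 1** *Assume* (A1)–(A4). *Let the shock process be arbitrary, and put $I=\ln(1/\beta)+\overline R$.*

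(a) *For almost every $x$, all the mappings $F_n$ are differentiable at $x$, and $\overline\lambda(x)\le I/2$ a.s.*

(b) *If every $V_z$ is $\ell$-Lipschitz, then $\overline\Delta(x,x')\le4\ell I/\mu$ a.s. for all $x,x'$.*

(c) *If every $V_z+\frac{\ell'}2|\cdot|^2$ is convex, where $\ell'>\mu$, then for all $x,x'$*

$$\limsup_{n\to\infty}\frac1n\ln|x_n-x'_n|\le\frac12\Big[I+\ln\Big(1-\frac\mu{\ell'}\Big)\Big]\quad\text{a.s.}$$

*Proof* Write $G_t(x,x')=G_{z_t}(x_t,x'_t)$ and $\delta_t=|x_t-x'_t|$. By (2), $G_t\ge\mu\delta_t^2/8$.

(a) By Alexandrov's theorem, for almost every interior $x$ we have $G_0(x,x')=O(|x'-x|^2)$ as $x'\to x$. Let $b_{\min}>0$ be the smallest entry of a vector in $B$. By (2), $G_{t+1}\le G_t/(\beta b_{\min})$ along every shock sequence. Therefore $|F_n(x')-F_n(x)|=O(|x'-x|)$ for each $n$. There are only countably many mappings $F_n$. By Stepanov's theorem, all of them are differentiable at almost every such $x$.

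Fix such an $x$ and a unit vector $v$, and put

$$Y_t=\liminf_{h\to0}h^{-2}G_t(x,x+hv)<\infty.$$

Since $S$ is finite, (2) yields $\underline E\,Y_{t+1}\le Y_t/\beta$. Moreover, $Y_n\ge\frac\mu8|\nabla F_n(x)v|^2$. Apply Lemma 1 for each $v$ in an orthonormal basis.

(b) Here $G_t\le\ell\delta_t/2$. Take $\eta>0$ and $Y_t=G_t+\eta$. By (2),

$$\beta\,\underline E\,Y_{t+1}\le Y_t-\frac\mu8\delta_t^2\le Y_te^{-\psi_t},\qquad\text{where }\ \psi_t=\frac{\mu\delta_t^2}{4\ell\delta_t+8\eta}\ge\frac\mu{4\ell}\Big(\delta_t-\frac{2\eta}\ell\Big).$$

Since $Y_n\ge\eta$, Lemma 1 gives $\limsup_n\frac1n\sum_{t<n}\psi_t\le I$ a.s. Now let $\eta\to0$ along a sequence.

(c) Here $G_t\le\ell'\delta_t^2/8$, so (2) gives $\beta\,\underline E\,G_{t+1}\le(1-\mu/\ell')G_t$. Apply Lemma 1 to $Y_t=G_t$. □

*Remark 1* The hypothesis of (c) holds if $\Omega_z=X\times X$ and each $u_z(\cdot,y)$ has an $\ell'$-Lipschitz gradient, because a maximum of convex functions is convex. In such an economy, with i.i.d. shocks, optimal paths converge to each other exponentially fast as soon as $\beta e^{-R(q)}>1-\mu/\ell'$. The same combination of discounting and relative entropy appears in a different problem, the survival of traders in complete markets [3].

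## 4 Models with One Capital Good

In this section $X=[0,1]$, $Z=S$, $\tau(z,s)=s$ and $\Omega_z=X\times X$. We call such an economy *simple*.

Fix $\beta_0\in(0,1]$ and $b^*\in P_+(S)$. Let $f_s:X\to X$, $s\in S$, be continuous piecewise affine mappings with slopes $\pm a_s$, where $a_s>0$ and

$$\theta_2:=\beta_0\sum_sb^*_sa_s^2<1.\tag{3}$$

By the Cauchy–Schwarz inequality, $\theta_1:=\beta_0\sum_sb^*_sa_s<1$ as well.

We shall make $f$ the robust policy. As in Mitra and Sorger [19], the utility is an envelope of supporting functions. In addition, it has a kink along the graph of $f_s$, which makes the policy insensitive to small changes of the discount factor and of nature's choice.

**Lemma 3** *Assume* (3). *There exist $\eta>0$, Lipschitz functions $\Phi_s$ on $X$ and Lipschitz strongly convex functions $\Gamma_s$ on $X\times X$ such that, with $\Phi=\sum_sb_s^*\Phi_s$,*

$$\Gamma_s(x,y)\ge\Phi_s(x)-\beta_0\Phi(y)+\eta|y-f_s(x)|,\tag{4}$$

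*and equality holds when $y=f_s(x)$.*

*Proof* *Step 1: counting laps.* For a word $w=(s_1,\dots,s_n)$, put

$$f_w=f_{s_n}\circ\dots\circ f_{s_1},\qquad a_w=\prod_ia_{s_i},\qquad\pi_w=\prod_i\beta_0b^*_{s_i}.$$

Let $l(w)$ be the number of *laps* of $f_w$, that is, of its maximal intervals of monotonicity. We claim that the numbers $A_n=\sum_{|w|=n}\pi_wa_wl(w)$ are summable.

Choose $k$ with $2\theta_1^k<1$. Choose $\delta>0$ so that, for every word $v$ of length $k$, an interval of length $\delta$ contains at most one turning point of $f_v$. The images of the laps of $f_w$ have total length $a_w$. Hence $X$ can be cut into at most $l(w)+a_w/\delta$ intervals, each mapped affinely by $f_w$ onto an interval of length at most $\delta$. It follows that $l(wv)\le2(l(w)+a_w/\delta)$. Therefore

$$A_{n+k}\le2\theta_1^k\,(A_n+\theta_2^n/\delta),$$

which proves the claim.

*Step 2: the functions $\Phi_s$.* For a finite measure $m$ on $X$, define its pull-back by

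$$f_w^*m(E)=\int\#\big(E\cap f_w^{-1}(y)\big)\,m(dy).$$

Its mass is at most $l(w)m(X)$, and $f_s^*f_w^*m=(f_w\circ f_s)^*m$. Let $C$ be the finite set of turning points of the mappings $f_s$. Let $\nu$ be Lebesgue measure plus a unit mass at each point of $C$. Summing over all words, including the empty one, put

$$m=\sum_w\pi_wa_wf_w^*\nu,\qquad m_s=\nu+\beta_0a_sf_s^*m.$$

These measures are finite by Step 1, and $\sum_sb_s^*m_s=m$. Define $\Phi_s(x)=\int(x-t)^+m_s(dt)$. Then $\Phi_s$ and $\Phi$ are convex and Lipschitz, with second derivatives $m_s$ and $m$.

Let $[\bar x,x]$ denote the closed interval with these endpoints, in either order, and put $J_m(x,\bar x)=\int_{[\bar x,x]}|x-t|\,m(dt)$. We have $a_s|x-t|\ge|f_s(x)-f_s(t)|$. Moreover, every point of $[f_s(\bar x),f_s(x)]$ has a preimage in $[\bar x,x]$. Consequently,

$$J_{m_s}(x,\bar x)\ge\beta_0J_m\big(f_s(x),f_s(\bar x)\big)+\frac12(x-\bar x)^2+\sum_{t\in C\cap[\bar x,x]}|x-t|.\tag{5}$$

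*Step 3: the functions $\Gamma_s$.* Let $a=\max_sa_s$, $\eta=1/(2a)$ and $\mu_0=1/(1+a^2)$. Let $\bar x\in(0,1)$ be a point that is not an atom of $m_s$, and put $\bar y=f_s(\bar x)$. Then $\bar x\notin C$, and $\bar y$ is an interior point that is not an atom of $m$. Thus $f_s'(\bar x)$, $\Phi_s'(\bar x)$ and $\Phi'(\bar y)$ exist. For $|e|\le\eta$, define

$$\begin{aligned}\gamma_{\bar x,e}(x,y)={}&\Phi_s(\bar x)+\Phi_s'(\bar x)(x-\bar x)-\beta_0\big[\Phi(\bar y)+\Phi'(\bar y)(y-\bar y)\big]\\&+e\big[y-\bar y-f_s'(\bar x)(x-\bar x)\big]+\frac{\mu_0}2\big[(x-\bar x)^2+(y-\bar y)^2\big].\end{aligned}$$

Let $\Gamma_s$ be the supremum of these functions over $\bar x$ and $e$. It is Lipschitz and strongly convex.

The first line in the definition of $\gamma_{\bar x,e}$ equals

$$\Phi_s(x)-\beta_0\Phi(y)-J_{m_s}(x,\bar x)+\beta_0J_m(y,\bar y).$$

Taking $\bar x=x$, we obtain (4) for a dense set of $x$, and by continuity for all $x$. Next, the slope of $f_s$ jumps by $2a_s$ at each turning point, so

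$$|f_s(x)-\bar y-f_s'(\bar x)(x-\bar x)|\le2a\sum_{t\in C\cap[\bar x,x]}|x-t|.$$

Together with (5), this gives $\gamma_{\bar x,e}(x,f_s(x))\le\Phi_s(x)-\beta_0\Phi(f_s(x))$ for all $\bar x$ and $e$. Hence equality holds in (4) on the graph of $f_s$. □

For use in Sect. 5, we state the next lemma for a more general operator

$$\mathcal Mv=\min_{b\in B'}\big[\langle b,v\rangle+\chi(b)\big],\tag{6}$$

where $B'\subset P(S)$ is compact and $\chi$ is continuous. With $\mathcal M$ in place of $\underline E$, equation (1) still has a unique bounded solution, which is concave, and a unique maximizer.

**Lemma 4** *Assume* (3), *and suppose that $b^*$ is the only minimizer in* (6) *for some vector $v=k$. Then there is a simple economy with Lipschitz monotone utilities in which $f$ is the robust policy for $\mathcal M$, for every $\beta<1$ sufficiently close to $\beta_0$.*

*Proof* With constants $p,\sigma>0$ to be chosen, put

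$$u_s(x,y)=k_s+\sigma\big[p(x-\beta_0y)-\Gamma_s(x,y)\big].$$

Fix $p$ so large that these utilities are monotone. Let $\mathcal H$ be the set of $\eta$-Lipschitz functions on $X$. For $H\in\mathcal H$, define

$$V^H_s(x)=k_s+\sigma\big[px-\Phi_s(x)+H(f_s(x))\big],\qquad\mathcal TH(y)=\frac\beta\sigma\mathcal MV^H_\cdot(y)-\beta_0py+\beta_0\Phi(y).$$

Consider the quantity

$$\beta\eta\sum_sb_sa_s+\sum_s|\beta b_s-\beta_0b_s^*|\operatorname{Lip}(\Phi_s)+|\beta-\beta_0|p.\tag{7}$$

At $(\beta,b)=(\beta_0,b^*)$ it equals $\theta_1\eta<\eta$. So it is at most $\eta$ when $\beta$ is near $\beta_0$ and $b$ lies in some neighbourhood $U$ of $b^*$.

Up to a constant vector, $V^H_\cdot(y)$ differs from $k$ by $O(\sigma)$, uniformly in $y\in X$ and $H\in\mathcal H$. By compactness of $B'$ and uniqueness of $b^*$, we can fix $\sigma$ so small that the minimum in $\mathcal MV^H_\cdot(y)$ is always attained in $U$. Then $\mathcal TH$ is the infimum over $b\in U\cap B'$ of functions whose Lipschitz constants are bounded by (7).

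Thus $\mathcal T$ maps $\mathcal H$ into itself. It is a $\beta$-contraction in the supremum norm, so it has a fixed point $H$. By (4),

$$\begin{aligned}u_s(x,y)+\beta\mathcal MV^H_\cdot(y)&=k_s+\sigma\big[px-\Gamma_s(x,y)-\beta_0\Phi(y)+H(y)\big]\\&\le k_s+\sigma\big[px-\Phi_s(x)-\eta|y-f_s(x)|+H(y)\big]\le V^H_s(x),\end{aligned}$$

with equality at $y=f_s(x)$. Hence $V^H$ solves (1), and $f$ is the robust policy. □

**Theorem 2** *Let the shocks be i.i.d. with law $q\in P_+(S)$. Let $\beta_0\in(0,1]$ and*

$$0<\lambda<\tfrac12\big[\ln(1/\beta_0)+R(q)\big].$$

*There exist $c>0$ and a simple economy with Lipschitz monotone utilities whose robust policy is the same for all $\beta<1$ sufficiently close to $\beta_0$. Under this policy, the following statements hold almost surely.*

(i) *$\underline\lambda(x)=\overline\lambda(x)=\lambda$ for all but countably many $x$.*

(ii) *For every $x$, we have $\underline\Delta(x,x')\ge c$ for almost every $x'$.*

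(iii) *The averages $\frac1n\sum_{t<n}x_t$ have lower limit at least $\frac12+c$ for almost every $x>\frac12$, and upper limit at most $\frac12-c$ for almost every $x<\frac12$.*

*Proof* Choose $b^*\in B$ with $D(q\|b^*)=R(q)$, and let $k_s=q_s/b_s^*$. For $b\in B\setminus\{b^*\}$,

$$0\le D(q\|b^*)-D(q\|b)=\sum_sq_s\ln\frac{b_s}{b_s^*}<\langle b,k\rangle-1.$$

Since $\langle b^*,k\rangle=1$, the vector $b^*$ is the only minimizer of $\langle b,k\rangle$ on $B$.

Put $a_s=\gamma\sqrt{q_s/(\beta_0b_s^*)}$, where $\gamma$ is chosen so that $\sum_sq_s\ln a_s=\lambda$. By the assumption on $\lambda$, we have $\gamma<1$. So (3) holds with $\theta_2=\gamma^2$. Apply Lemma 4 to the mappings

$$f_s\big(\tfrac12+h\big)=\tfrac12+\operatorname{sign}(h)\operatorname{dist}(a_s|h|,\mathbb Z),\qquad|h|\le\tfrac12.$$

Fix a shock sequence with $\frac1n\sum_{t<n}\ln a_{z_t}\to\lambda$. Almost every sequence has this property. The mapping $F_n$ is piecewise affine with slopes $\pm\prod_{t<n}a_{z_t}$, which proves (i).

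To prove (ii), choose an integer $N$ with $N\lambda>2\ln2$. Let $l$ bound the number of laps of $f_v$ for words $v$ of length $N$. Choose $\delta>0$ so that an interval of length $2\delta$ contains at most one turning point of any such $f_v$.

Fix $x$ and $n$. The *itinerary* of $x'$ records, for each $i<n$, the lap of the $i$th $N$-period mapping that contains $x'_{iN}$. The points with a given itinerary lie in an interval on which $F_{nN}$ is affine. This interval has length at most $e^{-nN\lambda+o(n)}$.

Call $i$ *far* if $|x'_{iN}-x_{iN}|>\delta$. The $i$th entry of the itinerary has at most $l$ possible values if $i$ is far, and at most two otherwise. So the set of $x'$ with at most $\rho n$ far indices has measure at most

$$\sum_{j\le\rho n}\binom nj\,l^{\rho n}\,2^n\,e^{-nN\lambda+o(n)}.$$

For a small $\rho>0$, depending only on $l$, $N$ and $\lambda$, this is summable in $n$. The Borel–Cantelli lemma gives (ii) with $c=\rho\delta/N$.

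Finally, every $f_s$ fixes $\frac12$ and maps each half of $X$ into itself. Hence (iii) follows from (ii) applied to the constant path at $\frac12$. □

With $\beta_0=\beta$, Theorem 2 shows that the bound in Theorem 1(a) is sharp. With $\beta_0=1$, it yields the following characterization.

**Corollary 1** *Let the shocks be i.i.d. with law $q\in P_+(S)$. Every regular economy has the turnpike property if and only if $B=\{q\}$.*

*Proof* If $B=\{q\}$, use Theorem 1(b). Otherwise $R(q)>0$, and Theorem 2(ii) applies with $\beta_0=1$. □

*Example 1* Let the shocks be tosses of a fair coin. Suppose the planner believes only that the probability of heads is within $\epsilon<\frac12$ of $\frac12$. Then $R(q)=-\frac12\ln(1-4\epsilon^2)>2\epsilon^2$. So some simple economy has the exponent $\epsilon^2$ for all $\beta$ near one.

*Remark 2* By (iii), the long-run distribution of capital depends on the initial stock, in contrast with the Brock–Mirman theorem [7]. Thresholds of this kind are usually derived from a non-convex technology [9]. Here the planner guards against a law under which capital would return to the threshold, while the true law drives it away.

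## 5 An Application to Multiplier Preferences

Let $q\in P_+(S)$ be the approximating model, and suppose that it is correct. Consider first a planner who allows in each period every law $b$ with $D(b\|q)\le\eta$, where $\eta$ is small. Both $D(b\|q)$ and $D(q\|b)$ equal $\frac12\sum_s(b_s-q_s)^2/q_s+O(|b-q|^3)$. Hence $R(q)=\eta+O(\eta^{3/2})$. To first order, the entropy allowance adds to the discount rate in the bound of Theorem 1.

Under the multiplier preferences of Hansen and Sargent [12], nature may choose any law but pays a penalty. The operator $\underline E$ in (1) is replaced by

$$\mathcal Mv=\min_{b\in P(S)}\big[\langle b,v\rangle+\theta D(b\|q)\big]=-\theta\ln\sum_sq_se^{-v_s/\theta}.$$

In this case, no bound on the exponent holds for all economies.

**Proposition 1** *Let the shocks be i.i.d. with law $q\in P_+(S)$. For every $\theta>0$ and every $\lambda>0$, the conclusions of Theorem* 2 *hold under multiplier preferences with $\beta_0=1$.*

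*Proof* Choose $b^*\in P_+(S)$ with $D(q\|b^*)>2\lambda$, and let $k_s=\theta\ln(q_s/b_s^*)$. Then $\langle b,k\rangle+\theta D(b\|q)=\theta D(b\|b^*)$, so $b^*$ is the only minimizer. The proof of Theorem 2 now applies from the definition of $a_s$ onwards. □

## 6 Models with Time-Varying Disturbance Distributions

Theorem 2 also covers a planner with a single mistaken belief $b$. In a regular economy, such a planner at least enjoys the turnpike property when the shocks are i.i.d. with law $b$. We now show that a maxmin planner may lose it under all the independent models that he considers.

Let $Q\subset P_+(S)$ be non-empty, compact and convex. The main case is $Q=B$. We call a shock process *$Q$-independent* if the variables $\xi_t$ are independent and their laws, which may differ, belong to $Q$. Put

$$R(Q)=\min_{q\in Q}\max_{b\in B}D(q\|b).$$

If $B$ is not a singleton, then $R(Q)>0$ for every $Q$. We fix an element $s_0\in S$.

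We first find an event that is almost certain under every $Q$-independent process but has a very small lower probability. As in Ahlswede's elimination technique [1], a short initial segment supplies the randomization needed for the remainder.

**Lemma 5** *For every $\epsilon>0$ there are arbitrarily large $n$ and sets $T\subset S^n$ such that*

$$\underline E_n1_T\le e^{-n(R(Q)-\epsilon)}$$

*and $T$ has probability at least $1-\epsilon$ under every $Q$-independent process.*

*Proof* Let $\mathcal K$ be the convex hull of the compact set of vectors $(\ln(q_s/b_s))_{s\in S}$ with $q\in Q$ and $b\in B$. For each $q\in Q$, we have $\max_{\phi\in\mathcal K}\langle q,\phi\rangle\ge R(Q)$. By the minimax theorem, a single $\phi\in\mathcal K$ satisfies $\langle q,\phi\rangle\ge R(Q)$ for all $q\in Q$.

Approximate the weights in $\phi$ by rational numbers. We obtain positive vectors $K^0,\dots,K^{m-1}$, each of the form $(q_s/b_s)_{s\in S}$, such that

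$$\underline E\,K^j\le1\quad\text{and}\quad\frac1m\sum_j\langle q,\ln K^j\rangle\ge R(Q)-\frac\epsilon4\quad\text{for all }q\in Q.$$

Divide time into cells of length $l+l^2$. In a given cell, let $J$ be the number of occurrences of $s_0$ among the first $l$ shocks, taken modulo $m$. Let $W$ be the product of $K^J(\xi_t)$ over the remaining $l^2$ periods.

The probabilities $q_{s_0}$, $q\in Q$, are bounded away from $0$ and $1$. Hence the non-trivial Fourier coefficients of the law of $J$ tend to zero as $l\to\infty$, uniformly over $Q$-independent processes. So $J$ is asymptotically uniform. It is also independent of the later shocks. We can therefore fix $l$ such that

$$E\ln W\ge(l+l^2)\big(R(Q)-\epsilon/2\big)$$

under every $Q$-independent process.

Let $n$ be a multiple of $l+l^2$, and let $\Pi$ be the product of the variables $W$ over the cells. Put $T=\{\Pi\ge e^{n(R(Q)-\epsilon)}\}$. Backward induction gives $\underline E_n\Pi\le1$, which proves the first assertion. The variables $\ln W$ of different cells are independent and uniformly bounded. So the second assertion follows for large $n$ from Chebyshev's inequality. □

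The next lemma makes capital follow prescribed mappings whenever $T$ occurs. We measure stocks from the centre of a cube, so that $X=[-1,1]^d$. Norms of derivatives are suprema of operator norms over $X$.

**Lemma 6** *Let $r\ge0$, and let $g_j$, $j\in\{0,1\}^r$, be $C^2$ mappings from $X$ to its interior. Suppose that $\kappa\ge\frac14$ and $T\subset S^n$ satisfy*

$$6\|\nabla g_j\|^2+4\sqrt d\,\|\nabla^2g_j\|+\tfrac18\le\kappa\quad\text{for all }j,\qquad\kappa\,\underline E_n1_T\le\tfrac14.$$

*Put $N=n+r+1$. There is a regular economy with monotone $C^2$ utilities, real-analytic if the $g_j$ are, whose robust paths have the following form for all $\beta$ near one. Capital is constant in the periods $kN,\dots,kN+N-1$, and*

$$x_{(k+1)N}=\begin{cases}h_\beta(g_j(x_{kN}))&\text{if }(\xi_{kN},\dots,\xi_{kN+n-1})\in T,\\ h_\beta(x_{kN}/8)&\text{otherwise.}\end{cases}$$

*Here $j$ records which of the next $r$ shocks equal $s_0$. The mappings $h_\beta$ are defined on $X_0=\frac18X\cup\bigcup_jg_j(X)$, converge uniformly to the identity as $\beta\to1$, and satisfy*

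$$\tfrac12|v-v'|\le|h_\beta(v)-h_\beta(v')|\le2|v-v'|.\tag{8}$$

*Proof* *Step 1: the economy.* Let $Z$ be the set of words over $S$ of length less than $N$, and let $z_0$ be the empty word. The mapping $\tau$ appends the new shock, except that a word of length $N-1$ is followed by $z_0$.

A word of length $N-1$ determines an *outcome* $o=(i,j)\in\{0,1\}^{1+r}$. Here $i=1$ if its first $n$ letters form an element of $T$, and $j$ is as in the statement. Put

$$(\varphi_o,\kappa_o)=(g_j,\kappa)\ \text{ if }i=1,\qquad(\varphi_o,\kappa_o)=(x\mapsto x/8,\ \tfrac14)\ \text{ if }i=0.$$

Write $a_o=\|\nabla\varphi_o\|$ and $c_o=\|\nabla^2\varphi_o\|$. In both cases,

$$6a_o^2+4\sqrt d\,c_o+\tfrac18\le\kappa_o.\tag{9}$$

Let $\pi$ be the product law on outcomes under which the first bit equals $1$ with probability $\underline E_n1_T$, and each other bit equals $1$ with probability $\min_{b\in B}b_{s_0}$. Then $\bar\kappa:=\sum_o\pi_o\kappa_o\le\frac12$. Put $\sigma=(1-\bar\kappa)/(N-1)$ and $M=\kappa d+2\sqrt d$.

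For a word of length $N-1$ with outcome $o$, let $\Omega_z=X\times X$ and

$$u^0_z(x,y)=M\#o-\frac{\kappa_o}2|x|^2+\frac12|y|^2-|y-\varphi_o(x)|^2,$$

where $\#o$ is the number of ones in $o$. Apart from the constant, this is the utility of Boldrin and Montrucchio [5]. The second derivative of $-u_z^0$ in the direction $(v,w)$ is at least

$$\kappa_o|v|^2-|w|^2+2|w-\nabla\varphi_o(x)v|^2-4\sqrt d\,c_o|v|^2\ \ge\ \tfrac18|v|^2+\tfrac12|w|^2.$$

We have used (9) and the inequality $2|w-w'|^2-|w|^2\ge\frac12|w|^2-6|w'|^2$.

For shorter words, capital can only be stored or discarded. Let $\Omega_z=\{(x,y)\in X\times X:y\le x\}$ and

$$u_z^0(x,y)=-\frac\sigma4\big(|x|^2+|y|^2\big)-\Lambda\langle\mathbf 1,x-y\rangle,$$

where $\mathbf 1=(1,\dots,1)$ and $\Lambda$ is fixed in Step 3.

Finally, put $u_z=u_z^0+p\langle\mathbf 1,x-y\rangle$ for all $z$, with $p$ so large that the utilities are monotone. Conditions (A1)–(A4) hold. The economy is regular for the following reason. In the last period of a cycle, $V_z$ inherits the Lipschitz constant of $u_z$. In the other periods, the sets $\Omega_z(x)$ are $1$-Lipschitz in $x$ for the Hausdorff distance, so the constant increases by a bounded amount per period.

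The substitution $\tilde V_z(x)=V_z(x)-p\langle\mathbf 1,x\rangle$ turns (1) into the optimality equation for the utilities $u_z^0(x,y)-(1-\beta)p\langle\mathbf 1,y\rangle$, with the same maximizers. We solve this equation for $\beta$ with $(1-\beta)p\le1$.

*Step 2: the last period of a cycle.* Let $0<\eta<\min\{1,\operatorname{dist}(X_0,\partial X)\}$. Let $\mathcal E_\eta$ be the set of $C^1$ functions on $X$ whose gradients are bounded by $\eta$ and are $\eta$-Lipschitz. This set is complete in the supremum norm. For $e\in\mathcal E_\eta$, suppose provisionally that

$$\beta\tilde V_{z_0}(y)-(1-\beta)p\langle\mathbf 1,y\rangle=-\tfrac12|y|^2+e(y),\tag{10}$$

and compute backwards through one cycle. In its last period, $\tilde V_z=M\#o+W_o$, where

$$W_o(x)=-\frac{\kappa_o}2|x|^2+\hat e(\varphi_o(x)),\qquad\hat e(v)=\max_{y\in X}\big[e(y)-|y-v|^2\big].$$

The maximand is strictly concave. For $v\in X_0$, comparison with $y=v$ shows that the maximizer $h(v)$ satisfies $|h(v)-v|\le\eta$. Hence it is interior, and

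$$h(v)=v+\tfrac12\nabla e(h(v)).$$

This equation implies (8). By the envelope theorem, $\nabla\hat e(v)=\nabla e(h(v))$. So the gradient of $\hat e\circ\varphi_o$ is bounded by $a_o\eta$ and has Lipschitz constant at most $(2a_o^2+c_o)\eta$. By (9) and $\bar\kappa\le\frac12$, both $\sum_o\pi_oa_o$ and $\sum_o\pi_o(2a_o^2+c_o)$ are at most $\frac12$. Therefore

$$\sum_o\pi_o\,\hat e\circ\varphi_o\in\mathcal E_{\eta/2}.\tag{11}$$

*Step 3: the other periods.* Compute the earlier values with the choice $y=x$. Their Lipschitz constants are bounded independently of $e$, $\eta$, $\beta$, $\Lambda$ and $p$. Since $\langle\mathbf 1,x-y\rangle\ge|x-y|$ when $y\le x$, we can fix $\Lambda$, before $p$, so large that $y=x$ is optimal in all these periods.

The resulting storage payoffs do not depend on the shocks. It remains to evaluate $\underline E_{N-1}[M\#o+W_o(x)]$. The values of $\hat e$ on $X_0$ lie between $\min e$ and $\max e$, so $|W_o(x)-W_{o'}(x)|\le M$ for all $o,o'$. Hence the value $1$ of the last bit is at least as good for the planner as the value $0$, and nature gives it its lowest probability.

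This operation adds a constant and replaces the functions $W_o$ by convex combinations of them, which again differ by at most $M$. The same argument therefore applies to each earlier bit. For the first bit, we use $\underline E_n[A+A'1_T]=A+A'\underline E_n1_T$, which is valid for constants $A$ and $A'\ge0$. Thus

$$\underline E_{N-1}\big[M\#o+W_o(x)\big]=\text{const}+\sum_o\pi_oW_o(x).$$

Recall that $(N-1)\sigma+\bar\kappa=1$. After one cycle we therefore recover (10), with $e$ replaced by

$$\mathcal Te=\text{const}+\beta^N\sum_o\pi_o\,\hat e\circ\varphi_o+P_\beta.$$

Here $P_\beta$ is a quadratic polynomial whose coefficients tend to zero as $\beta\to1$. Neither $P_\beta$ nor the constant depends on $e$.

By (11), $\mathcal T$ maps $\mathcal E_\eta$ into itself when $\beta$ is near one. It is a $\beta^N$-contraction, and its fixed point yields the solution of (1). The robust policy thus has the asserted form, with $|h_\beta(v)-v|\le\eta$. Since $\eta$ may be taken arbitrarily small, $h_\beta$ tends uniformly to the identity. □

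We apply Lemma 6 to strongly shearing mappings with a random direction and phase. The use of random phases to obtain large exponents is borrowed from Blumenthal et al. [4].

**Theorem 3** *Let $Q\subset P_+(S)$ be compact and convex, and let $0<\lambda<R(Q)/2$. There exist $c>0$, $\bar\beta<1$ and a regular economy with two capital goods and real-analytic monotone utilities such that, for every $\beta\in(\bar\beta,1)$ and every $Q$-independent shock process:*

(i) *$\underline\lambda(x)\ge\lambda$ a.s., for almost every $x$;*

(ii) *$\underline\Delta(x,x')\ge c$ a.s., for every pair $x\ne x'$.*

*If $\lambda>R(Q)/2$, no economy satisfies* (i) *for all such $\beta$ and processes.*

*Proof* For the last statement, apply Theorem 1(a) to i.i.d. shocks whose law minimizes $R$ on $Q$, and let $\beta\to1$.

*Choice of the constants.* Take $0<\epsilon\le1/30$ with $(1-10\epsilon)(R(Q)-\epsilon)>2\lambda$. Take $m$ so large that $\max\{q_{s_0},1-q_{s_0}\}^m\le\epsilon$ for all $q\in Q$. Put

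$$\Theta=\{2^{-m}\pi i:\ 0\le i<2^m\},\qquad\zeta=\sin(2^{-m-1}\pi).$$

For any real $t$, at most one $\phi\in\Theta$ satisfies $|\cos(t+\phi)|<\zeta$.

Take $n$ and $T$ from Lemma 5, and put $r=2m$, $N=n+r+1$ and $L=\frac14e^{n(R(Q)-\epsilon)/2}$. We choose $n$ so large that

$$L\ge16,\qquad\zeta^2L\ge32L^{1-\epsilon},\qquad(1-10\epsilon)\ln L\ge N\lambda.$$

*The mappings.* Identify $j\in\{0,1\}^{2m}$ with a pair $(\alpha,\phi)\in\Theta^2$, using $m$ bits for each component. Let $(x^1,x^2)$ be the coordinates of $x$ in the standard basis rotated through the angle $\alpha$. Define

$$g_j(x)=\tfrac14\big(x^2+\sin(Lx^1+\phi),\ x^1\big).$$

This mapping sends $X=[-1,1]^2$ into its interior. Moreover, $\|\nabla g_j\|\le L/2$ and $\|\nabla^2g_j\|\le L^2/4$. So Lemma 6 applies with $\kappa=4L^2$. We show that the resulting economy has the required properties.

*One cycle.* Let $x\ne x'$ be two stocks at the beginning of a cycle, and let $\bar x$ be their midpoint. With $v=x'-x$,

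$$4\big(g_j(x')-g_j(x)\big)=(v^2+\omega,\ v^1),\qquad\omega=2\cos(L\bar x^1+\phi)\sin(Lv^1/2).\tag{12}$$

Since $|\omega|\le L|v^1|$, we have $|v|\le4(1+L)|g_j(x')-g_j(x)|$. By (8), whatever the shocks are, one cycle multiplies the distance by a factor in $[L^{-2},L]$.

Now suppose that $|v|\le1/L$. Given the past, each of the following three events fails with probability at most $\epsilon$:

- the first $n$ shocks of the cycle form an element of $T$;
- $|v^1|\ge\zeta|v|$;
- $|\cos(L\bar x^1+\phi)|\ge\zeta$.

Indeed, the second event excludes at most one value of $\alpha$. Given $\alpha$, the third excludes at most one value of $\phi$.

If all three events occur, then $|\omega|\ge\zeta^2L|v|/2$. By (12) and (8), the distance is then multiplied by at least

$$\tfrac18\big(\tfrac12\zeta^2L-1\big)\ge\tfrac1{32}\zeta^2L\ge L^{1-\epsilon}.$$

Hence the conditional mean of the increment of the logarithm of the distance is at least

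$$\big[(1-3\epsilon)(1-\epsilon)-6\epsilon\big]\ln L\ge(1-10\epsilon)\ln L.\tag{13}$$

*Proof of* (ii). The process $\ln|x_{kN}-x'_{kN}|$ is bounded above and has bounded increments. Let $\rho_k$ be the fraction of the first $k$ cycles that begin at a distance greater than $1/L$. By (13) and the strong law for martingale differences,

$$\limsup_{k\to\infty}\big[(1-10\epsilon)(1-\rho_k)-2\rho_k\big]\le0\quad\text{a.s.}$$

Since $\epsilon\le1/30$, it follows that $\liminf_k\rho_k\ge\frac14$. Capital is constant within cycles, so (ii) holds with $c=1/(4L)$.

*Proof of* (i). For almost every $x$, all the mappings $F_t$ are differentiable at $x$. Fix a unit vector $v_0$ and put $v_k=\nabla F_{kN}(x)v_0$. Let $\varphi$ be the mapping $g_j$ or $x\mapsto x/8$ used in cycle $k$. By (8),

$$\tfrac12|\nabla\varphi(x_{kN})v_k|\le|v_{k+1}|\le2|\nabla\varphi(x_{kN})v_k|.$$

The vector $4\nabla g_j(x)v$ has the form (12) with $\omega=L\cos(Lx^1+\phi)v^1$. So the one-cycle estimates apply to $v_k$, now with no restriction on its length. The increments of $\ln|v_k|$ are bounded and, by (13), have conditional means at least $N\lambda$. The strong law for martingale differences gives (i). □

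The same two lemmas give a counterpart of the indeterminacy theorem of [5] for patient planners. It holds on a slower time scale and for most, rather than all, dates.

**Corollary 2** *Suppose that $B$ is not a singleton, and let $Q\subset P_+(S)$ be compact and convex. Let $g$ be any $C^2$ mapping of $[-1,1]^d$ into its interior, and let $\epsilon>0$. There exist an integer $N$ and a regular economy with monotone utilities that has the following property. For all $\beta$ near one, every initial stock and every $Q$-independent shock process, the set of $k$ with*

$$|x_{(k+1)N}-g(x_{kN})|\le\epsilon$$

*has lower density at least $1-\epsilon$ a.s.*

*Proof* We may assume that $\epsilon<R(Q)$. Choose $\kappa$ for $g$ as in Lemma 6, with $r=0$. By Lemma 5 with $n$ large, there is a set $T$ of probability at least $1-\epsilon$ such that $\kappa\,\underline E_n1_T\le\frac14$. The claim follows from Lemma 6 and the strong law of large numbers. □

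*Remark 3* For $Q=B$, independence cannot be dropped from Theorem 3(ii). Fix $x$ and $x'$ in a regular economy, and let the conditional law of each shock be a minimizer in (2). Then $q_t=b_t$ in the proof of Lemma 1, and the proof of Theorem 1(b) gives $\overline\Delta(x,x')\le4\ell\ln(1/\beta)/\mu$ a.s. So the planner's opponent in the game of [14] always has a history-dependent strategy under which two given paths are close on average when $\beta$ is near one. In the economy of Theorem 3, no sequence of independent laws from $B$ has this property.
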